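# How Much Can One Response Borrow from the Others? Optimal Estimation in Low Rank Multivariate Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how much the other responses in a low rank multivariate model help to estimate a response of interest. The regression function of that response belongs to an arbitrary class. Nothing is assumed about the other $q-1$ regression functions, except that all $q$ together span a space of dimension $r$. We show that, apart from a parametric term, the response can be estimated as well as if it had been replicated $1/\ell$ times, where $\ell$ is its leverage in the row space of the mean matrix. An explicit estimator achieves this up to absolute constants. It needs no knowledge of $r$ or $\ell$ and no condition on the design or the singular values, and its bound has no logarithmic factor. Under Gaussian errors, the risk function of any single-response procedure can be transferred in the same way with leading constant $1+\varepsilon$. Lower bounds show that the gain is optimal. As a consequence, minimax rates and exact minimax constants for low rank multi-response models follow from those for one response.

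**KEY WORDS**: Leverage, low rank, minimax risk, multi-response data, oracle inequality, transfer learning.

**SHORT TITLE**: Borrowing across Responses.

## 1 Introduction

The reason for analysing several responses jointly is that each may carry information about the others. Since Anderson (1951), the standard way to express this has been to assume that the coefficient matrix has low rank. Its effect on the total risk is well understood when there is no further structure, see Bunea et al. (2011) and Giraud (2011).

In high dimensional problems, a response usually has structure of its own, such as sparsity, smoothness or monotonicity. Such structures have been combined with low rank one at a time. Bunea et al. (2012) and Ma et al. (2020) treat a common sparse support, and Foygel et al. (2012) treat additive models. Zou et al. (2022) take a different view, which is our starting point. They write the coefficient vector of a response as a linear combination of those of other responses, and they impose sparsity on actual responses instead of latent factors. They motivate this by the information that the other components hold about a component of interest. Their theory, however, concerns the total error in a sparse model with fewer covariates than observations. It leaves open how much that information is worth.

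The closest answers come from two directions. In representation learning, Tripuraneni et al. (2020), Du et al. (2021) and Chen et al. (2022) bound the risk for a target task. They allow the tasks to have different designs, which we do not. Their bounds require a model for all the tasks, and involve the complexity of the entire $r$ dimensional representation. Principal component regression on the other responses, see Agarwal et al. (2021), needs no such model, but makes no use of the structure of the target.

In this paper, we answer the question for every structure at once. Let $\rho(\tau)$ be the minimax risk for the response of interest alone when its error variance $\sigma^2$ is multiplied by $\tau$. Let $\ell$ be its leverage. We construct an estimator whose risk is at most

$$C\{\rho(C\ell)+\sigma^2(r+q\ell)\}, \tag{1.1}$$

where $C$ is an absolute constant. No estimator has worst-case risk below $\rho(\ell)$. The leverages of the $q$ responses sum to $r$, so a response of average leverage has its sample size multiplied by $q/r$, at the price of about $r$ extra parameters. We also show that the leading constant can be brought down to one.

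If the row space of the mean matrix were known, the risk $\rho(\ell)$ would be obtained by taking a weighted average of the responses. The difficulty is that the row space may be impossible to estimate. The other responses are unstructured, and estimating their singular vectors requires a signal that grows with the ambient dimension, see Cai and Zhang (2018). Trying all weights and validating them on the response of interest would fit $q$ parameters instead of $r$. We avoid both routes by using the other responses only to screen candidates. The candidates that survive form a set of metric dimension $O(r)$, although no $r$ dimensional space is ever estimated.

Section 2 describes the models and Section 3 the estimation procedure. The theoretical properties are stated in Section 4 and illustrated in Section 5. All proofs are in the Appendix.

## 2 The low rank models with a structured response

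We observe $q\ge2$ responses at $n$ fixed design points,

$$\mathbf Y=\mathbf M+\mathbf E, \tag{2.1}$$

where all three matrices are $n\times q$. The multivariate linear model is the case $\mathbf M=\mathbf{XA}$. The first response is the one of interest, and we write

$$\mathbf Y=(y,\ \mathbf Y_0),\qquad \mathbf M=(m,\ \mathbf M_0),\qquad \mathbf E=(\epsilon,\ \mathbf E_0).$$

Its structure is described by an arbitrary nonempty set $\mathcal F\subset\mathbb R^n$. With $\|\cdot\|$ denoting the Euclidean or Frobenius norm, define

$$\rho(\tau)=\inf_\delta\sup_{f\in\mathcal F}\mathbb E\|\delta(f+\sigma\sqrt\tau\,\xi)-f\|^2,\qquad \xi\sim N(0,\mathbf I_n).$$

Thus $\rho(1/k)$ is the minimax risk for one response replicated $k$ times. The function $\rho$ is finite and nondecreasing.

Let $\mathbf P$ be the orthogonal projection onto the row space of $\mathbf M$. The *leverage* of response $j$ is $\ell_j=\mathbf P_{jj}$, so $0\le \ell_j\le1$ and $\sum_j\ell_j=\operatorname{rank}(\mathbf M)$. The first column $w$ of $\mathbf P$ satisfies $\mathbf Mw=m$ and $\|w\|^2=w_1=\ell_1$. When $\ell_1<1$, dividing the other entries of $w$ by $1-\ell_1$ gives a vector $b$ with

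$$m=\mathbf M_0b,\qquad \|b\|^2=\ell_1/(1-\ell_1). \tag{2.2}$$

This is a representation of the kind used by Zou et al. (2022), spread over all the other responses.

## 3 Estimation procedure

We write $B(f,t)$ for the closed ball with centre $f$ and radius $t$. A set is *$h$-separated* if the distances between its points exceed $h$. Maximal separated subsets of countable sets are built greedily in a fixed order, which is also used to break ties.

### 3.1 Estimation method

A candidate $f$ for $m$ is plausible if some combination $\mathbf Y_0b$, with $b$ small, resembles it. We compare the two only in the directions that lead from $f$ to other candidates. Comparisons of this kind go back to Yatracos (1985), and our use of nets follows Le Cam (1973) and Birgé (2006).

#### 3.1.1 When the resolution is given

For $k=0,1,\ldots$, let $h_k=2^k\sigma$.

(1) *Discretise.* Let $\mathcal N_k$ be a maximal $h_k$-separated subset of $\mathcal F$. Let $D_k$ be the smallest number, not less than $q+k$, such that

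$$\log|\mathcal N_k\cap B(f,t)|\le D_kt^2/h_k^2\quad\text{for all } f\in\mathcal N_k,\ t\ge h_k. \tag{3.1}$$

It is finite by a comparison of volumes.

(2) *Screen.* Let $\mathcal L_k$ be the set of $f\in\mathcal N_k$ for which some $b\in\mathbb R^{q-1}$ satisfies

$$\|b\|\le\frac{h_k}{2000\,\sigma\sqrt{D_k}} \tag{3.2}$$

and

$$|\langle\mathbf Y_0b-f,\ g-f\rangle|\le\frac{\|g-f\|^2}{400}+3h_k\|g-f\|\quad\text{for all }g\in\mathcal N_k. \tag{3.3}$$

(3) *Thin.* For $\mathcal L\subset\mathcal N_k$, call $f\in\mathcal L$ *regular in* $\mathcal L$ if, for every $t\ge400h_k$, each $t/2$-separated subset of $\mathcal L\cap B(f,t)$ has at most $\exp\{t^2/(400\sigma)^2\}$ points. Let $\mathcal C(\mathcal L)$ be a maximal $400h_k$-separated set of regular points, and put

$$\mathcal C_k=\mathcal C(\mathcal L_k)\cup\mathcal C(\mathcal N_k).$$

#### 3.1.2 Selection of the resolution

The sets $\mathcal C_k$ do not involve $y$. The estimator $\hat m$ is the $f$ obtained by minimising

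$$\|y-f\|^2+16h_k^2 \tag{3.4}$$

over $k\ge0$ and $f\in\mathcal C_k$. A minimiser exists, because (3.4) has finite sublevel sets and $\mathcal C(\mathcal N_k)$ is nonempty for large $k$, as the proof of Theorem 1 shows.

### 3.2 Tuning and computation

The procedure depends only on $\mathcal F$ and $\sigma$, and the rank is neither supplied nor estimated. Its numerical constants are chosen to keep the proof short. It is not a polynomial time algorithm. None should be expected for general $\mathcal F$, since the case $r=1$ with sparse $m$ is a form of sparse principal component analysis, see Berthet and Rigollet (2013). Our aim is to find what the data allow.

## 4 Theoretical properties

Throughout, $C$ and $c$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We use the following conditions.

**Condition 1** *The entries $\epsilon_{ij}$ of $\mathbf E$ are independent, and $\mathbb E\exp(t\epsilon_{ij})\le\exp(\sigma^2t^2/2)$ for all real $t$, where $\sigma$ is known.*

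**Condition 2** *The entries of $\mathbf E$ are independent $N(0,\sigma^2)$ variables, where $\sigma$ is known.*

**Condition 3** *$\mathcal F$ is star-shaped about one of its points.*

**Condition 4** *$\mathcal F$ contains a ball of radius $\sigma\sqrt r$ of some $r$ dimensional linear subspace.*

**Remark 1** Conditions 3 and 4 are not needed for Theorems 1 and 2. Condition 3 holds for all convex sets and all cones. By rescaling about the centre, it implies

$$\rho(a\tau)\le a\rho(\tau)\quad\text{for }a\ge1. \tag{4.1}$$

Let $d(m,\mathcal F)$ be the distance from $m$ to $\mathcal F$. Let $r_0$ be the number of singular values of $\mathbf M_0$ that exceed $\sigma\sqrt q$. Our main result allows the structure, the linear relation and the low rank all to be approximate.

**Theorem 1** *Under Condition 1, for every $\mathcal F$, every $\mathbf M$ and every $b$ with $\|b\|\le1$,*

$$\mathbb E\|\hat m-m\|^2\le C\big\{d^2(m,\mathcal F)+\|m-\mathbf M_0b\|^2+\rho(C\|b\|^2)+\sigma^2(1+r_0+q\|b\|^2)\big\}. \tag{4.2}$$

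*Moreover,*

$$\mathbb E\|\hat m-m\|^2\le C\{d^2(m,\mathcal F)+\rho(C)+\sigma^2\}. \tag{4.3}$$

*In particular, if $m\in\mathcal F$ and $\operatorname{rank}(\mathbf M)\le r$, where $r\ge1$, then*

$$\mathbb E\|\hat m-m\|^2\le C\{\rho(C\ell_1)+\sigma^2(r+q\ell_1)\}. \tag{4.4}$$

The sample size and the number of covariates enter (4.4) only through $\rho$. Bound (4.3) shows that the component-wise guarantee is retained when the other responses are useless.

The next theorem removes the leading constants and applies to any single-response procedure.

**Theorem 2** *Suppose Condition 2 holds. Let $\delta_\tau$, $\tau>0$, be estimators satisfying*

$$\mathbb E\|\delta_\tau(f+\sigma\sqrt\tau\,\xi)-f\|^2\le\varrho(f,\tau)\quad\text{for all }f\in\mathbb R^n,$$

*where $\varrho(f,\tau)\in[0,\infty]$ is nondecreasing in $\tau\ge0$. For every $0<\varepsilon\le1$, there is an estimator $\tilde m$ such that, for every $\mathbf M$,*

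$$\mathbb E\|\tilde m-m\|^2\le(1+\varepsilon)\,\varrho\big(m,(1+\varepsilon)\ell_1\big)+\frac{C\sigma^2}{\varepsilon^2}(r+q\ell_1)\log\frac{2nq}{\varepsilon}, \tag{4.5}$$

*where $r=\max\{1,\operatorname{rank}(\mathbf M)\}$.*

Since (4.5) holds at each $m$, the estimator inherits any adaptivity of $\delta_\tau$. Unlike Theorem 1, this is an existence result.

We now turn to optimality. Let $1\le r<q$ and $0<\ell\le1$. Let $R_1$ be the minimax risk for estimating $m$ over

$$\{\mathbf M:\ m\in\mathcal F,\ \operatorname{rank}(\mathbf M)\le r,\ \ell_1\le\ell\}.$$

**Theorem 3** *Suppose Condition 2 holds.*

*(i) For every $\mathcal F$, $R_1\ge\rho(\ell)$. Under Condition 4, also $R_1\ge c\sigma^2r$.*

*(ii) If $\mathcal F$ is a linear space of dimension $d$, where $C\le d\le q$, then $R_1\ge c\sigma^2\min(d,\ell\sqrt{qd})$.*

*(iii) Under Condition 3, $R_1/\rho(\ell)\to1$ along any sequence of models for which $\sigma^2(r+q\ell)\log(nq)=o\{\rho(\ell)\}$.*

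None of the three terms in (1.1) can therefore be reduced in order, uniformly over $\mathcal F$. For the last term, take $r=1$, $d=\eta q$ and $\ell=\sqrt\eta$ in (ii), with $\eta$ small and $q\to\infty$. Then $R_1\ge c\sqrt\eta\,\sigma^2q\ell$, whereas $\rho(C\ell)=C\eta\,\sigma^2q\ell$.

Under Conditions 2–4, we obtain $R_1\asymp\rho(\ell)+\sigma^2r$ whenever $\ell\le Cr/q$ or $\rho(\ell)\ge c\sigma^2q\ell$. We do not determine the order of $R_1$ in the remaining case, where the leverage is high and the class is small.

For the whole matrix there is no such exception. Let $R$ be the minimax risk for estimating $\mathbf M$ over the matrices of rank at most $r$ whose columns all lie in $\mathcal F$.

**Theorem 4** *Suppose Conditions 2 and 3 hold.*

*(i) Under Condition 4,*

$$R\asymp q\,\rho(r/q)+\sigma^2rq.$$

*This rate is attained by applying the procedure of Section 3 to each response.*

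*(ii) Consider a sequence of models in which $q/r$ is an integer or tends to infinity, and $\sigma^2r\log(nq)=o\{\rho(r/q)\}$. Suppose that, for some $\alpha\in(0,1]$, $\rho(xr/q)/\rho(r/q)\to x^\alpha$ for all $x>0$. Then*

$$R=\{1+o(1)\}\,q\,\rho(r/q).$$

In the setting of (ii), an unknown linear dependence of rank $r$ is asymptotically exactly as hard as $r$ known groups of identical responses.

## 5 Examples

### 5.1 Sparse linear models

Let $\mathbf X$ be any $n\times p$ matrix, and let $\mathcal F$ consist of the vectors $\mathbf Xa$ where $a$ has at most $s$ nonzero entries. Then $\rho(\tau)\le C\tau\sigma^2s\log(ep/s)$, see Rigollet and Tsybakov (2011). Theorem 1 gives

$$\mathbb E\|\hat m-m\|^2\le C\sigma^2\big[\ell_1\{s\log(ep/s)+q\}+r\big],$$

even if all the other coefficient vectors are dense and $p\gg n$. If response $j$ is $s_j$-sparse for each $j$, summing gives

$$\mathbb E\|\hat{\mathbf M}-\mathbf{XA}\|^2\le C\sigma^2\Big\{\sum_{j=1}^q\ell_js_j\log(ep/s_j)+rq\Big\}.$$

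For $s_j=s$, the prediction risk per observation is at most $C\sigma^2r\{s\log(ep/s)+q\}/n$. Zou et al. (2022) obtain the order $r(s+q)\log p/n$, assuming among other things a well-conditioned design, $rp\log p/n\to0$ and an identifiability condition.

For orthogonal designs with $s/p\to0$, the single-response risk is $\{2+o(1)\}\tau\sigma^2s\log(p/s)$, see Donoho et al. (1992). Hence $R_1=\{2+o(1)\}\ell\sigma^2s\log(p/s)$ in the setting of Theorem 3(iii).

### 5.2 Monotone regression

Let $\mathcal F$ consist of the nondecreasing vectors with entries in $[0,V]$. By Zhang (2002), $\rho(\tau)/n\le C\{(V\sigma^2\tau/n)^{2/3}+\sigma^2\tau\log(en)/n\}$. Therefore

$$\frac1n\mathbb E\|\hat m-m\|^2\le C\Big(\frac{V\sigma^2\ell_1}{n}\Big)^{2/3}+\frac{C\sigma^2}{n}\big[r+\ell_1\{q+\log(en)\}\big].$$

The other regression functions need not be monotone, smooth or bounded.

## Appendix: proofs

We take $\sigma=1$. Let $f_k^*$ be a point of $\mathcal N_k$ nearest to $m$. If $d(m,\mathcal F)\le h_k$, then $\|f_k^*-m\|\le2h_k$. Lemmas 1–3 lead to Theorem 1, and Lemmas 4–6 lead to Theorem 2.

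**Lemma 1** *If $\tau>0$ and $h^2>8\rho(\tau)$, then any $h$-separated set of $N$ points of $\mathcal F$ in a ball of radius $t$ satisfies $\log N\le t^2/\tau+2\log2$.*

*Proof.* Observe a uniformly chosen point of the set in $N(0,\tau\mathbf I)$ noise. The mutual information is at most $t^2/(2\tau)$. If the bound failed, Fano's inequality would show that every estimator errs by at least $h/2$ with probability at least $1/2$. This gives $\rho(\tau)\ge h^2/8$, a contradiction. □

**Lemma 2** *Suppose Condition 1 holds, $d(m,\mathcal F)\le h_k$ and $4^k\ge5r_0$. Suppose some $b^*$ satisfies (3.2) and $\|m-\mathbf M_0b^*\|\le h_k$. Then, with probability at least $1-e^{-3k}$, $f_k^*$ belongs to $\mathcal L_k$ and is regular in it.*

*Proof.* We drop the subscript $k$ and put $t_g=\|g-f^*\|$. For a unit vector $u$ and an independent $\zeta\sim N(0,\mathbf I_{q-1})$,

$$\mathbb E\exp(\|\mathbf E_0^\top u\|^2/4)=\mathbb E\exp(u^\top\mathbf E_0\zeta/\sqrt2)\le\mathbb E\exp(\|\zeta\|^2/4)\le2^{q/2}.$$

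Every $g\in\mathcal N\setminus\{f^*\}$ satisfies $j<t_g^2/h^2\le j+1$ for some integer $j\ge1$. By (3.1), there are at most $e^{2Dj}$ such points for each $j$. Markov's inequality shows that the event

$$\|\mathbf E_0^\top(g-f^*)\|\le5\sqrt D\,t_g^2/h\quad\text{for all }g\in\mathcal N$$

fails with probability at most

$$\sum_{j\ge1}e^{2Dj}\,2^{q/2}e^{-25Dj/4}\le e^{-3D}\le e^{-3k}.$$

We work on this event. For every $b$ satisfying (3.2), it gives

$$|\langle\mathbf E_0b,\ g-f^*\rangle|\le t_g^2/400\quad\text{for all }g\in\mathcal N. \tag{A.1}$$

Since $\|\mathbf M_0b^*-f^*\|\le3h$, the pair $(f^*,b^*)$ satisfies (3.3). Hence $f^*\in\mathcal L$.

Now let $t\ge400h$, and let $f_1,\ldots,f_N$ be a $t/2$-separated subset of $\mathcal L\cap B(f^*,t)$. Let $b_i$ be a vector satisfying (3.2) and (3.3) for $f_i$. Define the seminorm

$$\|x\|_*=\max_{j,l\le N}|\langle x,\ f_j-f_l\rangle|.$$

Let $\bar{\mathbf M}$ be the best rank $r_0$ approximation of $\mathbf M_0$, and put $x_i=\bar{\mathbf M}b_i$. We have

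$$\|\mathbf Y_0b_i-f_i\|_*\le\frac{t^2}{50}+12ht,\qquad\|\mathbf E_0b_i\|_*\le\frac{t^2}{200},\qquad\|(\mathbf M_0-\bar{\mathbf M})b_i\|_*\le ht.$$

The first bound is (3.3), applied with $g=f_j$ and $g=f_l$. The second follows from (A.1). The third holds because $\|(\mathbf M_0-\bar{\mathbf M})b_i\|\le\sqrt q\,\|b_i\|\le h/2000$. Adding them gives

$$\|x_i-f_i\|_*\le t^2/40+13ht\le t^2/16.$$

For $i\ne j$, we have $t^2/4<\|f_i-f_j\|^2\le\|f_i-f_j\|_*\le4t^2$. Therefore

$$t^2/8<\|x_i-x_j\|_*\le33t^2/8.$$

The $x_i$ lie in the column space of $\bar{\mathbf M}$. Its quotient by the null space of the seminorm is a normed space of dimension at most $r_0$. There, the balls of radius $t^2/16$ around the $x_i$ are disjoint and lie in one ball of radius $67t^2/16$. Comparing volumes,

$$N\le67^{r_0}\le\exp(4^k)\le\exp(t^2/400^2).$$

Thus $f^*$ is regular in $\mathcal L$. □

**Lemma 3** *Suppose Condition 1 holds and $d(m,\mathcal F)\le h_k$. On the event that $f_k^*$ is regular in $\mathcal L_k$ or in $\mathcal N_k$, we have $\mathbb E(\|\hat m-m\|^2\mid\mathbf Y_0)\le C4^k$.*

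*Proof.* We condition on $\mathbf Y_0$ and first count the candidates at an arbitrary level $i$. Let $\mathcal R$ be the set of regular points of $\mathcal L_i$, or that of $\mathcal N_i$. For $f\in\mathcal R$ and $t=2^j\cdot400h_i$ with $j\ge0$, the set $\mathcal R\cap B(f,t)$ is covered by at most $\exp(4^{i+j})$ balls of radius $t/2$ centred in $\mathcal R$. By iteration, it is covered by at most $\exp(\frac43 4^{i+j})$ balls of radius $200h_i$. Each of these contains at most one point of a $400h_i$-separated set.

A ball $B(m,t)$ that contains $f\in\mathcal R$ lies in $B(f,2t)$. Taking the least $j\ge0$ with $2^j\cdot400h_i\ge2t$, we obtain

$$|\mathcal C_i\cap B(m,t)|\le2\exp\{\tfrac43(4^i+10^{-4}t^2)\}\quad\text{for all }t>0. \tag{A.2}$$

Let

$$\Gamma=\sup_{i\ge0,\ f\in\mathcal C_i}\big\{2\langle\epsilon,f-m\rangle-\tfrac12\|f-m\|^2-16\cdot4^i\big\}.$$

Since $\epsilon$ is independent of $\mathbf Y_0$, Condition 1 and (A.2) give

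$$\mathbb Ee^{\Gamma/8}\le\sum_{i\ge0}\sum_{f\in\mathcal C_i}\exp\big(-\|f-m\|^2/32-2\cdot4^i\big)\le C.$$

Hence $\mathbb E\Gamma\le C$. By maximality, $\mathcal C_k$ contains a point $f_0$ within $400h_k$ of $f_k^*$, so $\|f_0-m\|\le402h_k$. Comparing the values of (3.4) at the minimiser and at $(k,f_0)$,

$$\tfrac12\|\hat m-m\|^2\le\|f_0-m\|^2+16\cdot4^k-2\langle\epsilon,f_0-m\rangle+\Gamma.$$

Taking expectations completes the proof. □

Lemmas 4–6 assume Condition 2. The first is a standard form of the minimax theorem, and it also applies to a single response.

**Lemma 4** *Let $\beta$ be a finite function on a set $\Theta$ of means. Suppose the Bayes risk for estimating $m$ is at most $\int\beta\,d\pi$ for every finitely supported prior $\pi$ on $\Theta$. Then some estimator has risk at most $\beta$ throughout $\Theta$.*

*Proof.* Let $\Theta_0\subset\Theta$ be finite and let $0<\eta\le1$. The vectors that dominate a risk vector on $\Theta_0$ form a convex set. If no estimator had risk at most $\beta+\eta$ on $\Theta_0$, a separating hyperplane would give a prior contradicting the hypothesis.

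Fix $\mathbf M_*\in\Theta$. For $\mathbf M\in\Theta$, consider the estimators with risk at most $\beta(\mathbf M)+\eta$ at $\mathbf M$ and at most $\beta(\mathbf M_*)+1$ at $\mathbf M_*$. They form a bounded convex subset of $L^2(P_{\mathbf M_*})$. It is closed by Fatou's lemma, since the Gaussian laws are equivalent, and so it is weakly compact. As $\mathbf M$ and $\eta$ vary, these sets have the finite intersection property. Hence they have a common point. □

From now on, $\mathbf M$ has a finitely supported prior. Let $\mathbf U_s=s\mathbf M+\mathbf W_s$, where the entries of $\mathbf W$ are independent standard Brownian motions. We identify $\mathbf Y$ with $\mathbf U_1$. The matrix $\mathbf U_s$ is sufficient for the path up to time $s$. We write $\operatorname{mmse}(m\mid\cdot)=\mathbb E\|m-\mathbb E(m\mid\cdot)\|^2$, and use $I$ for mutual information and $\mathsf h$ for differential entropy.

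The next lemma bounds the value of side information. Averaging over the noise level in this way is a known device, see El Alaoui and Montanari (2022).

**Lemma 5** *If $(\mathbf M,T)$ is independent of $\mathbf W$ and $0<a<a'$, then*

$$\int_a^{a'}\mathbb E\|\mathbb E(\mathbf M\mid\mathbf U_s,T)-\mathbb E(\mathbf M\mid\mathbf U_s)\|^2\,ds\le2I(\mathbf M;T\mid\mathbf U_a).$$

*Proof.* Guo et al. (2005) show that $\frac{d}{ds}I(\mathbf M;\mathbf U_s)=\frac12\operatorname{mmse}(\mathbf M\mid\mathbf U_s)$. The same identity holds conditionally on $T$. The integrand is the difference of the two mean squared errors, and $I(\mathbf M;\mathbf U_s)-I(\mathbf M;\mathbf U_s\mid T)=I(T;\mathbf U_s)$. Half the integral therefore equals

$$I(T;\mathbf U_{a'})-I(T;\mathbf U_a)\le I(T;\mathbf M)-I(T;\mathbf U_a)=I(\mathbf M;T\mid\mathbf U_a).\qquad\square$$

Put $\theta=\varepsilon/20$ and $\Lambda=\log(2nq/\varepsilon)$.

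**Lemma 6** *Suppose $\operatorname{rank}(\mathbf M)\le r$ and $\ell_1\le\lambda$ almost surely, where $r\ge1$ and $1/(nq)\le\lambda\le1$. Let $\tau=(1+8\theta)\lambda$, and let $\bar\varrho$ be the prior average risk of any estimator of $m$ based on $m+\sqrt\tau\,\xi$. Then*

$$\operatorname{mmse}(m\mid\mathbf U_{1-\theta})\le(1+\varepsilon)\bar\varrho+C\varepsilon^{-2}\Lambda(r+q\lambda).$$

*Proof.* We show that $m$ is close to a short combination of the columns of the posterior mean of $\mathbf M$, and that this posterior mean is nearly of low rank. Let $a=1-3\theta$ and write $\mathbf U_a/a=\mathbf M+\mathbf Z$. The entries of $\mathbf Z$ have variance at most 2.

*Step 1: side information about the weights.* Let $e_1$ be the first coordinate vector, $w=\mathbf Pe_1$, $\mathbf S=\mathbf M^\top\mathbf M+\mathbf I$ and $\eta=\theta\sqrt\lambda$. Take $u$ uniform on the unit ball of $\mathbb R^q$ and $\xi\sim N(0,\mathbf I_n)$, independent of each other and of everything else. Define $T_1=(\tilde w,z)$ by

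$$\tilde w=w+\eta\,\mathbf S^{-1/2}u,\qquad z=\mathbf M\tilde w-m+\sqrt{\theta\lambda}\,\xi.$$

Then

$$\|\tilde w\|\le(1+\theta)\sqrt\lambda,\qquad\|\mathbf M\tilde w-m\|\le\eta,\qquad\|\tilde w-e_1\|\le2.$$

Let $\bar{\mathbf S}=(\mathbf M+\mathbf Z)^\top(\mathbf M+\mathbf Z)+\mathbf I$, which is a function of $\mathbf U_a$. We have $\mathbb E\|\bar{\mathbf S}^{1/2}(\tilde w-e_1)\|^2\le1+4(2n+1)\le13n$. Since the Gaussian law maximises entropy for a given second moment,

$$\mathsf h(\tilde w\mid\mathbf U_a)\le\frac q2\log\frac{26\pi en}{q}-\frac12\mathbb E\log\det\bar{\mathbf S}.$$

The unit ball has volume at least $(2/\sqrt q)^q$, so

$$\mathsf h(\tilde w\mid\mathbf M,\mathbf U_a)\ge q\log\frac{2\eta}{\sqrt q}-\frac12\mathbb E\log\det\mathbf S.$$

Also $\mathbf S\preceq(2+2\|\mathbf Z\|^2)\bar{\mathbf S}$. By Jensen's inequality, $\mathbb E\log\det\mathbf S-\mathbb E\log\det\bar{\mathbf S}\le q\log(2+4nq)$. Hence $I(\mathbf M;\tilde w\mid\mathbf U_a)\le Cq\Lambda$. Comparison with $N(0,\theta\lambda\mathbf I)$ gives $I(\mathbf M;z\mid\tilde w,\mathbf U_a)\le\eta^2/(2\theta\lambda)\le1$. Thus

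$$I(\mathbf M;T_1\mid\mathbf U_a)\le Cq\Lambda. \tag{A.3}$$

Let $s\ge a$. Given $(\mathbf M,\tilde w)$, the vector $\mathbf U_s\tilde w/s-z$ is spherical Gaussian with mean $m$ and variance

$$\|\tilde w\|^2/s+\theta\lambda\le\{(1+\theta)^2/(1-3\theta)+\theta\}\lambda\le\tau.$$

Adding independent noise makes the variance exactly $\tau$. Therefore

$$\operatorname{mmse}(m\mid\mathbf U_s,T_1)\le\bar\varrho. \tag{A.4}$$

*Step 2: side information about the row space.* We use a Gaussian sketch, as in Halko et al. (2011). Let $\mathbf G$ and $\mathbf Z'$ be new independent standard Gaussian matrices of sizes $(r+2)\times n$ and $(r+2)\times q$. Put $T_2=(\mathbf G,\mathbf{GM}+\mathbf Z')$. Subtracting $\mathbf{GU}_a/a$ from its second component leaves $\mathbf Z'-\mathbf{GZ}$. Hence

$$I(\mathbf M;T_2\mid\mathbf U_a)\le\mathsf h(\mathbf Z'-\mathbf{GZ})-\mathsf h(\mathbf Z')\le\tfrac12(r+2)q\log(1+2n)\le Crq\Lambda. \tag{A.5}$$

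Let $\boldsymbol\Pi$ project onto the row space of $\mathbf{GM}+\mathbf Z'$. Let $\mathbf O$ be an orthonormal basis of the column space of $\mathbf M$, with $r'\le r$ columns, and put $\mathbf K=\mathbf O(\mathbf{GO})^+$. Then $\mathbf{KGM}=\mathbf M$. The mean of the inverse Wishart distribution gives $\mathbb E(\|\mathbf K\|^2\mid\mathbf M)=r'/(r+1-r')\le r$. Since $\mathbf M(\mathbf I-\boldsymbol\Pi)=-\mathbf{KZ}'(\mathbf I-\boldsymbol\Pi)$,

$$\mathbb E\|\mathbf M(\mathbf I-\boldsymbol\Pi)\|^2\le rq. \tag{A.6}$$

*Step 3: removing the side information.* Write $\mathbf H=\mathbb E(\mathbf M\mid\mathbf U_s)$ and $\mathbf H_i=\mathbb E(\mathbf M\mid\mathbf U_s,T_i)$. By Lemma 5, (A.3) and (A.5), there is a nonrandom $s\in[a,a+\theta]$ with

$$\mathbb E\|\mathbf H_1-\mathbf H\|^2+r^{-1}\mathbb E\|\mathbf H_2-\mathbf H\|^2\le Cq\Lambda/\theta.$$

The vector $\mathbf H_1\tilde w$ is within $\eta$ of $\mathbb E(m\mid\mathbf U_s,T_1)$. By (A.4) and the bound on $\|\tilde w\|$,

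$$(\mathbb E\|m-\mathbf H\tilde w\|^2)^{1/2}\le\bar\varrho^{1/2}+C(\lambda q\Lambda/\theta)^{1/2}. \tag{A.7}$$

As $\boldsymbol\Pi$ is a function of $T_2$, Jensen's inequality and (A.6) give $\mathbb E\|\mathbf H_2(\mathbf I-\boldsymbol\Pi)\|^2\le rq$. Hence $\mathbb E\|\mathbf H(\mathbf I-\boldsymbol\Pi)\|^2\le Crq\Lambda/\theta$. Let $\gamma$ be the $(2r+2)$th singular value of $\mathbf H$, or zero if there is none. Since $\boldsymbol\Pi$ has rank at most $r+2$, the Eckart–Young theorem gives $r\gamma^2\le\|\mathbf H(\mathbf I-\boldsymbol\Pi)\|^2$. Thus

$$\mathbb E\gamma^2\le Cq\Lambda/\theta. \tag{A.8}$$

Let $\mathbf Q$ project onto the leading $\min\{2r+1,\operatorname{rank}(\mathbf H)\}$ left singular vectors of $\mathbf H$. It depends only on $\mathbf U_s$, and

$$\|(\mathbf I-\mathbf Q)m\|\le\|m-\mathbf H\tilde w\|+\gamma\|\tilde w\|.$$

Consider the estimator $\mathbf Q(\mathbf U_{s+\theta}-\mathbf U_s)e_1/\theta$. It uses no side information, and it uses the path only up to time $1-\theta$. By independence of the increments, (A.7) and (A.8), its risk is at most

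$$\big\{\bar\varrho^{1/2}+C(\lambda q\Lambda/\theta)^{1/2}\big\}^2+(2r+1)/\theta.$$

The lemma follows from $(x+x')^2\le(1+\varepsilon)x^2+(1+\varepsilon^{-1})x'^2$. □

**Proof of Theorem 1**

Fix $b$ with $\|b\|\le1$, and let $\tau=2\cdot2000^2\|b\|^2$. Let $k_0$ be the least integer with

$$4^{k_0}\ge C_0\big\{d^2(m,\mathcal F)+\|m-\mathbf M_0b\|^2+\rho(\tau)+1+r_0+q\|b\|^2\big\},$$

where $C_0$ is a large absolute constant. For $k\ge k_0$ and $b\ne0$, Lemma 1 gives $D_k\le4^k/\tau+q+k$. Hence

$$\|b\|^2D_k\le\frac{4^k}{2\cdot2000^2}+q\|b\|^2+k\le\frac{4^k}{2000^2}.$$

So $b$ satisfies (3.2), which is also true when $b=0$. Lemma 2 therefore applies at every level $k\ge k_0$.

Let $\kappa$ be the first such level at which $f_k^*$ is a regular point of $\mathcal L_k$. It is an almost surely finite function of $\mathbf Y_0$, and

$$\mathbb E4^\kappa\le4^{k_0}+\sum_{k\ge k_0}4^{k+1}e^{-3k}\le C4^{k_0}.$$

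Lemma 3 now gives (4.2).

Next, take the least $k\ge1$ with $h_k\ge d(m,\mathcal F)$ and $h_k^2>8\rho(2\cdot400^2)$. For $t\ge400h_k$, Lemma 1 gives

$$\log|\mathcal N_k\cap B(f,t)|\le\frac{t^2}{2\cdot400^2}+2\log2\le\frac{t^2}{400^2}.$$

Every point of $\mathcal N_k$ is thus regular in $\mathcal N_k$, and the same holds for all larger $k$. Lemma 3 gives (4.3).

Finally, (4.4) follows from (4.2) and (2.2) when $\ell_1\le1/2$, and from (4.3) otherwise. □

**Proof of Theorem 2**

By Lemma 4, it suffices to bound the Bayes risk for a finitely supported prior on the set where the right side of (4.5) is finite.

Let $\lambda$ be the smallest of the numbers $(1+\theta)^{-i}$, $i\ge0$, that is at least $\max\{\ell_1,1/(nq)\}$. Put $J=(r,\lambda)$. The logarithm of the number of possible values of $J$ is at most $C\Lambda$.

Apply Lemma 6 conditionally on $J$. If $\lambda$ takes its smallest possible value, use the identity estimator. Its risk is $n\tau\le1$, and $q\lambda\le2$. Otherwise $\lambda\le(1+\theta)\ell_1$, so $\tau\le(1+\varepsilon)\ell_1$, and we use $\delta_\tau$. Averaging over $J$,

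$$\operatorname{mmse}(m\mid\mathbf U_{1-\theta},J)\le\mathbb E\big\{(1+\varepsilon)\varrho(m,(1+\varepsilon)\ell_1)+C\varepsilon^{-2}\Lambda(r+q\ell_1)\big\}.$$

Lemma 5 with $T=J$, restricted to the first column, gives an $s\in[1-\theta,1]$ with

$$\operatorname{mmse}(m\mid\mathbf U_s)\le\operatorname{mmse}(m\mid\mathbf U_s,J)+C\Lambda/\theta.$$

Both mean squared errors are nonincreasing in $s$. This proves the required bound on $\operatorname{mmse}(m\mid\mathbf U_1)$. □

**Proof of Theorem 3**

(i) Take $\mathbf M=fv^\top$, where $f\in\mathcal F$ and $v$ is known, with $v_1=1$ and $\|v\|^2=1/\ell$. Then $\ell\,\mathbf Yv\sim N(f,\ell\mathbf I)$ is sufficient, so $R_1\ge\rho(\ell)$.

Under Condition 4, let $r$ columns of $\mathbf M_0$ be large fixed multiples of an orthonormal basis of the subspace, and let the rest be zero. Then $\ell_1\le\ell$ for every $m$ in the ball. The ball contains a translate of $\{-1,1\}^r$, and the uniform prior on that set has Bayes risk $cr$.

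(ii) Let $m=tu$, where $u$ is uniform on a $1/2$-separated set of at least $e^{cd}$ unit vectors of $\mathcal F$. Let $\mathbf M_0=mv^\top$, where $v$ has independent $N(0,2/\{\ell(q-1)\})$ entries. Then $\ell_1=1/(1+\|v\|^2)\le\ell$ with probability at least $0.9$.

Given $u$, the columns of $\mathbf Y_0$ are independent $N(0,\mathbf I+\vartheta uu^\top)$ vectors, where $\vartheta=2t^2/\{\ell(q-1)\}$. Comparison with pure noise gives

$$I(u;\mathbf Y)\le\frac{t^2}{2}+\frac{(q-1)\vartheta^2}{4}=\frac{t^2}2+\frac{t^4}{\ell^2(q-1)}.$$

Let $t^2$ be a small absolute multiple of $\min(d,\ell\sqrt{qd})$. By Fano's inequality, every estimator errs by at least $t/4$ with probability at least $1/2$. Hence $R_1\ge0.4\,t^2/16$.

(iii) By Lemma 4, the infimum defining $\rho(\tau)$ is attained. Apply Theorem 2 with $\varrho(f,\tau)=\rho(\tau)$ on $\mathcal F$ and $\varrho=\infty$ elsewhere. By (4.1), $\limsup R_1/\rho(\ell)\le(1+\varepsilon)^2$ for every $\varepsilon$. Part (i) gives the lower bound. □

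**Proof of Theorem 4**

Divide the responses into $r$ known groups of sizes $q_i\le\lceil q/r\rceil$, with equal means within each group. Give the groups independent priors. By Lemma 4, the Bayes risk for the common mean of group $i$ can be made arbitrarily close to $\rho(1/q_i)$. Hence, by (4.1),

$$R\ge q\,\rho(1/\lceil q/r\rceil)\ge\frac{q/r}{\lceil q/r\rceil}\,q\,\rho(r/q). \tag{A.9}$$

(i) Drawing all columns independently from the cube used in the proof of Theorem 3(i) gives $R\ge crq$. Together with (A.9), this proves the lower bound. For the upper bound, (4.1) gives $\rho(C\ell_j)\le(1+C\ell_jq/r)\rho(r/q)$. Now sum (4.4) over the responses and use $\sum_j\ell_j\le r$.

(ii) Let $\phi(x)=\rho(xr/q)/\rho(r/q)$, and fix $x_0\ge1$ with $x_0^{\alpha-1}\le\alpha$. By monotonicity, $\phi(x)\to x^\alpha$ uniformly on $[0,x_0]$. By (4.1), $\phi(x)\le x\phi(x_0)/x_0$ for $x\ge x_0$. Since $x^\alpha\le1-\alpha+\alpha x$, it follows that

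$$\phi(x)\le1-\alpha+\alpha x+o(1)(1+x)$$

uniformly in $x\ge0$. Thus $\sum_j\rho(\ell_j)\le\{1+o(1)\}q\rho(r/q)$, uniformly over the model.

Applying Theorem 2 to each response gives $\limsup R/\{q\rho(r/q)\}\le(1+\varepsilon)^2$ for every $\varepsilon$. The matching lower bound is (A.9). □
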